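# DISTRIBUTED RELATIVELY SMOOTH OPTIMIZATION CAN BE ACCELERATED IN BITS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Under relative smoothness, mirror descent needs a number of iterations proportional to the relative condition number $\kappa$. Nesterov-type acceleration is impossible in general, even for the entropy kernel. Distributed implementations in dimension $M$ therefore transmit on the order of $M\kappa$ numbers per agent. We show that this barrier does not apply to the amount of communication. For every separable Legendre kernel, $M\sqrt{\kappa}$ bits per agent suffice, up to logarithmic factors. No regularity of the kernel is required, and heterogeneity enters only through a logarithm. For entropy-smooth convex costs on the simplex, the cost of accuracy $\varepsilon$ falls from order $M/\varepsilon$ to order $M/\sqrt{\varepsilon}$. The protocol tracks the uncertainty in each primal and dual coordinate, and communicates where their product is large.

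***Index Terms*—** Distributed learning, relative smoothness, communication complexity, acceleration, compression.

## 1. INTRODUCTION AND RELATED WORKS

A server is linked to $K$ agents, and agent $k$ holds a private cost $J_k$ on an open convex set $\mathcal W\subseteq\mathbb R^M$. Together they seek:

$$w^o\triangleq\arg\min_{w\in\mathcal W\cap\mathcal C}J(w),\qquad J(w)\triangleq\frac1K\sum_{k=1}^KJ_k(w)\tag{1}$$

Here $\mathcal C$ is a known affine subspace, equal to $\mathbb R^M$ in unconstrained problems. Write $D_f(y,x)=f(y)-f(x)-\nabla f(x)^{\mathsf T}(y-x)$. The costs are smooth and strongly convex relative to a kernel $h$ [2, 3] if:

$$\nu D_h(y,x)\le D_{J_k}(y,x)\le\delta D_h(y,x)\quad\text{for all }x,y\in\mathcal W\tag{2}$$

We set $\kappa\triangleq\delta/\nu$. Jegnell and Vlaski [1] studied relative smoothness in a federated setting. With all agents participating, their recursion is:

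$$\nabla h(w_i)=\nabla h(w_{i-1})-\frac{\mu}{K}\sum_{k=1}^K\nabla J_k(w_{i-1})\tag{3}$$

It reaches accuracy $\varepsilon$ after $O(\kappa\log(1/\varepsilon))$ iterations, so each link carries $O(M\kappa\log(1/\varepsilon))$ real numbers.

For quadratic $h$, momentum replaces $\kappa$ by $\sqrt\kappa$ [4]. Accelerated Bregman methods rely on further conditions, such as triangle scaling [5], and some condition is needed. Dragomir et al. [6] proved that the $1/T$ rate of mirror descent is optimal over general kernels. Aguirre and Ostrovsk [7] proved a lower bound of the same order for the entropy.

These results count gradient evaluations. In a distributed system the scarce resource is often the number of transmitted bits. We prove that, in this measure, the $\sqrt\kappa$ dependence is attainable for every separable kernel, including the entropy.

### 1.1. Communication-Limited Optimization

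Among methods for relatively smooth costs, the variance-reduced schemes of [8] and the decentralized scheme of [9] assume additional regularity of the kernel. Both work with full vectors, and neither is accelerated.

Bit complexity was first studied by Tsitsiklis and Luo [10]. Order $KM$ bits are necessary even for well-conditioned quadratics [11]. Cutting-plane protocols avoid any dependence on $\kappa$, at a cost quadratic in $M$ [10]. Acceleration has been combined with compression for costs with Lipschitz gradients [12]. For such costs, [13] gives a lower bound for a restricted class of compressed methods, which corresponds to order $M\sqrt\kappa$ transmitted coordinates per agent. We know of no earlier protocol that attains $M\sqrt\kappa$ under (2) for the entropy, or for separable kernels in general.

The closest work in spirit is that of Dong et al. [14], applied to bit complexity in [15]. They minimize a sum of low-dimensional convex functions with nearly linearly many oracle calls, by localizing each block separately. In our setting only the kernel is separable, and each cost may couple all $M$ variables.

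We borrow several further ideas. Our inequalities extend the separating hyperplanes of projective splitting [16]. The multiplicative update of densities is that of probabilistic bisection [17]. Lemma 1 is a nonlinear form of the link between sign changes and diagonal scaling found in [18]. The averaging argument in Lemma 2 was suggested by Bayesian agreement protocols [19].

## 2. PROBLEM AND ALGORITHM FORMULATION

We count every bit sent between the server and an agent, in either direction. Local computation is exact and free of charge. The parties know bounds $\|w^o\|_\infty\le R$ and $\|\nabla J_k(w^o)\|_\infty\le G$. Dividing the variable by $R$ and the costs by $RG$, we describe the algorithm for $R=G=1$. It uses the constants:

$$\gamma\triangleq\frac{1}{\lceil128\sqrt\kappa\,\rceil},\qquad\eta\triangleq10^{-7}\tag{4}$$

**State.** Let $n=(k,m)$ range over the $N\triangleq KM$ pairs of an agent and a coordinate, and let $\mathcal N_k$ be the set of pairs of agent $k$. Each pair has two unknowns in $[-1,1]$:

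$$x_n^o\triangleq w_m^o,\qquad y_n^o\triangleq\partial_mJ_k(w^o)\tag{5}$$

For each unknown, agent $k$ and the server keep a common log-concave probability density on $[-1,1]$, initially uniform. The density for $x_n^o$ has mean $c_n$ and standard deviation $a_n\le1$. The density for $y_n^o$ has mean $d_n$ and standard deviation $b_n\le1$. We express candidate values $(x_n,y_n)$ in standard units:

$$X_n\triangleq\frac{x_n-c_n}{a_n},\qquad Y_n\triangleq\frac{y_n-d_n}{b_n},\qquad F_n\triangleq(X_n^+,X_n^-,Y_n^+,Y_n^-)^{\mathsf T}\tag{6}$$

Here $X^+=\max(X,0)$ and $X^-=\max(-X,0)$.

**Proposals.** A proposal for pair $n$ consists of $t\in\mathbb R$ and $s\in[0,\gamma]^4$. It defines the function:

$$g\triangleq t(X_n\pm Y_n)-\frac{t^2}{2}+s^{\mathsf T}\Big(\frac18\mathbb 1-F_n\Big)\tag{7}$$

The sign is minus for an agent's proposal and plus for the server's. The parameter $t$ will shift the densities, and $s$ will narrow them.

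Agent $k$ knows that its unknowns lie in the set:

$$\mathcal Z_k\triangleq\{(w,\nabla J_k(w)):w\in\mathcal W\}\cap[-1,1]^{2M}$$

It maintains a *certificate*, meaning one proposal $g_n$ for each $n\in\mathcal N_k$ such that:

$$\sum_{n\in\mathcal N_k}a_nb_n\Big(X_nY_n+g_n-\frac{\gamma}{16}\Big)\ge0\quad\text{at every point of }\mathcal Z_k\tag{8}$$

Section 3 shows that certificates always exist, and how to compute them for standard kernels.

The server solves a quadratic problem. Define:

$$Q_k(w)\triangleq\sum_{n=(k,m)\in\mathcal N_k}\frac{b_n}{2a_n}(w_m-c_n)^2,\qquad d^k\triangleq(d_n)_{n\in\mathcal N_k}$$

The server finds the minimizer $\bar w$ of $\sum_k\big(Q_k(w)+w^{\mathsf T}d^k\big)$ over $\mathcal C$. Its proposal for pair $n=(k,m)$ is $t=(\bar w_m-c_n)/a_n$ and $s=0$.

**Iteration.** There are $2N$ proposals in all. A proposal $\pi$ for pair $n$ has weight:

$$\omega_\pi\triangleq a_nb_n(1+|t|)\tag{9}$$

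For each of the $K+1$ parties $p$, let $W_p$ be the total weight of its proposals, rounded up to an integer power of two. Every agent first reports the exponent of its $W_p$. The following step is then repeated until $\sum_na_nb_n\le\xi$, or until $I$ steps have been made. The parameters $\xi$ and $I$ are fixed in Appendix B.

1. The server draws a party $p$, possibly itself, with probability proportional to $W_p$.
2. That party selects its proposal $\pi$ with probability $\omega_\pi/W_p$. With the remaining probability it passes, and the step ends.
3. Let $\pi$ concern pair $n=(k,m)$. The party rounds $t/(1+|t|)$ and each entry of $s/(1+|t|)$ to adjacent multiples of $\gamma$, randomly and without bias. It sends $m$ and the rounded values $\hat t,\hat s$ over link $k$.
4. Agent $k$ and the server multiply the product of the two densities of pair $n$ by the factor below, and normalize:
$$\exp\big(\eta\hat t(X_n\pm Y_n)-\eta\hat s^{\mathsf T}F_n\big)\tag{10}$$
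5. Agent $k$ computes a new certificate and reports the exponent of $W_k$.

The factor (10) splits into log-concave functions of $x_n$ and $y_n$, so the state keeps its form. The certificates of the other agents remain valid, and those agents stay silent.

**Output.** For an affine subspace $\mathcal S$ containing $w^o$, define the local proximal point:

$$P_k(\mathcal S)\triangleq\arg\min_{w\in\mathcal W\cap\mathcal S}\;J_k(w)-w^{\mathsf T}d^k+Q_k(w)\tag{11}$$

When the server announces the end, agent $k$ outputs $\hat w_k\triangleq P_k(\mathcal C)$.

## 3. ANALYSIS

### 3.1. Modeling Conditions

**Assumption 1 (Separable kernel).** *The set $\mathcal W$ is a product of open intervals $\mathcal I_m$, and $h(w)=\sum_m\phi_m(w_m)$. Each $\phi_m$ is of Legendre type: it is differentiable and strictly convex on $\mathcal I_m$, and $|\phi_m'|$ tends to infinity at finite endpoints. Each $J_k$ is differentiable and satisfies (2) with $0<\nu\le\delta$.*

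**Assumption 2 (Range of the solution).** *The minimizer $w^o$ exists, $\|w^o\|_\infty\le R$, and $\|\nabla J_k(w^o)\|_\infty\le G$ for all $k$.*

In contrast to [1], we impose (2) on each local cost and not only on their average. On the other hand, $h$ need not be strongly convex, and heterogeneity is unrestricted away from $w^o$. For unconstrained problems, the noise condition of [1] with one sampled agent gives $G=\sigma\sqrt K$, whatever its relative constant $\beta$.

The point (11) is well defined. The closure of its objective is strongly convex and so has a minimizer. That minimizer cannot lie on the boundary of $\mathcal W$. Along the segment from a boundary point to $w^o$, the slope of $h$ tends to $-\infty$ at the boundary, while the slope of the convex function $J_k-\nu h$ is bounded above.

### 3.2. Convergence Analysis

Momentum methods need the local metric $\nabla^2h$ to be comparable at different points. We use instead an inequality in which no metric appears. It is the only use of separability in the proof of Theorem 1.

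**Lemma 1 (Coordinatewise monotonicity).** *Under Assumption 1, let $x,x'\in\mathcal W$, $y=\nabla J_k(x)$ and $y'=\nabla J_k(x')$. Then:*

$$\sum_{m=1}^M|x_m-x_m'|\,|y_m-y_m'|\le\sqrt\kappa\,(x-x')^{\mathsf T}(y-y')\tag{12}$$

**Lemma 2 (Existence of certificates).** *Under Assumptions 1 and 2, every agent has a certificate in every state.*

*Proofs.* Appendix A. □

The bilinear terms in (8) cancel against a matching relation for the server. What remains forces the logarithms of the densities, summed at the true unknowns, to grow by order $\gamma$ per step in expectation. This gives the main result.

**Theorem 1 (Accelerated bit complexity).** *Let Assumptions 1 and 2 hold, and let $0<\varepsilon\le RG$. The parameters $\xi$ and $I$ can be chosen, as functions of $K$, $M$, $\kappa$ and $\varepsilon/(RG)$ only, with:*

$$I=O\Big(KM\sqrt\kappa\,\log\frac{2KM\kappa RG}{\varepsilon}\Big)\tag{13}$$

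*so that the algorithm transmits $O(I\log I)$ bits in total and, with probability at least $9/10$:*

$$J(\hat w_k)-J(w^o)\le\varepsilon\quad\text{for all }k\tag{14}$$

*The implied constants are absolute. In particular, they do not depend on $h$.*

*Proof.* Appendix B. □

The algorithm of Section 2 never refers to $h$, so the parties need not know the kernel. The theorem does not conflict with [6, 7]. It makes many local gradient evaluations, and reveals only a few bits about each local solution.

Lemma 2 gives no efficient way of finding a certificate. For the usual kernels, one convex subproblem is enough.

**Theorem 2 (Certificates from one proximal step).** *Suppose in addition that each $\phi_m$ is twice differentiable and that $\phi_m''$ is quasi-convex. Let $u=P_k(\mathbb R^M)$. For $n=(k,m)$, set $t_n=(u_m-c_n)/a_n$, and choose $s_n$ by the first rule that applies:*

*(i) If $|t_n|\ge1/32$, then $s_n=0$.*

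*(ii) If $u_m+a_n/32\notin\mathcal I_m$, or $\nu\big(\phi_m'(u_m+a_n/32)-\phi_m'(u_m)\big)\ge\gamma b_n$, then $s_n=(\gamma,0,0,0)$.*

*(iii) If $u_m-a_n/32\notin\mathcal I_m$, or $\nu\big(\phi_m'(u_m)-\phi_m'(u_m-a_n/32)\big)\ge\gamma b_n$, then $s_n=(0,\gamma,0,0)$.*

*(iv) Otherwise, $s_n=(0,0,\gamma,0)$.*

*These proposals form a certificate.*

*Proof.* Appendix C. □

The condition holds whenever $\phi_m''$ is monotone or convex. This includes the Shannon, Burg, Tsallis and Fermi–Dirac entropies, the exponential kernel, and $|w|^p$ for $p\ge2$. The subproblem (11) has condition number at most $\kappa$ relative to the separable kernel $\nu h+Q_k$, so it is suited to local mirror descent.

## 4. EXAMPLES

### 4.1. Quartic Costs

The example of [1] has local costs:

$$J_k(w)=\frac12\|A_kw-z_k\|_2^2+\frac{\rho_1}{2}\|w\|_2^2+\frac{\rho_2}{4}\|w\|_4^4\tag{15}$$

Take $\phi_m(w)=w^2/2+w^4/4$. Assumption 1 holds with $\nu=\min\{\rho_1,\rho_2\}$ and $\delta=\max\{\rho_1+\max_k\|A_k\|^2,\rho_2\}$. Since $\phi_m''$ is convex, both theorems apply.

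Theorem 1 also covers some non-separable kernels. Suppose $h$ is a twice continuously differentiable Legendre function with $H(w)\preceq\nabla^2h(w)\preceq\chi H(w)$, where $H(w)$ is diagonal and continuous. The proof of Lemma 1 then goes through with $\chi\kappa$ in place of $\kappa$. The radial kernel $\frac12\|w\|_2^2+\frac14\|w\|_2^4$ has $\chi=3$.

### 4.2. Entropy on the Simplex

**Corollary 1.** *Let $M\ge2$. Let each $J_k$ be convex and differentiable on the open simplex, $\delta$-smooth relative to $h(w)=\sum_mw_m\ln w_m$, and bounded by $B$ in absolute value. For $0<\varepsilon\le\delta$, all agents can find $\varepsilon$-minimizers of $J$, with probability at least $9/10$, using*

$$KM\sqrt{\delta/\varepsilon}\cdot\operatorname{polylog}\big(KM(\delta+B)/\varepsilon\big)\tag{16}$$

*bits in total.*

*Proof.* Put $\nu=\varepsilon/(2\ln M)$ and $|w|=\mathbb 1^{\mathsf T}w$. On the positive orthant, define:

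$$\tilde J_k(w)\triangleq|w|\,J_k(w/|w|)+\nu h(w)$$

The first term is a perspective function and hence convex. Subtracting it from $\delta h(w)$ leaves $|w|\,(\delta h-J_k)(w/|w|)+\delta|w|\ln|w|$, which is also convex. Thus Assumption 1 holds with $\kappa=1+\delta/\nu$.

Take $\mathcal C=\{|w|=1\}$. On the simplex $-\ln M\le h\le0$, so an $\varepsilon/2$-minimizer of the new problem is an $\varepsilon$-minimizer of $J$. The new minimizer $w$ is interior by the argument of Section 3.1, and we may take $R=1$.

It remains to bound $G$. The $m$-th partial derivative of the perspective term at $w$ is $\ell_{k,m}=J_k(w)+\nabla J_k(w)^{\mathsf T}(e_m-w)$. Convexity and relative smoothness give:

$$-B-\delta\ln(1/w_m)\le\ell_{k,m}\le B$$

By optimality, $\frac1K\sum_k\ell_{k,m}+\nu\ln w_m$ does not depend on $m$. Averaging with weights $w_m$ shows that it equals $J(w)+\nu h(w)\ge-B-\nu\ln M$. Hence $\ln(1/w_m)\le2B/\nu+\ln M$. Theorem 1 now applies with $G=B+\nu+(\delta+\nu)(2B/\nu+\ln M)$. □

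For comparison, every deterministic first-order method has worst-case error above $\delta/(4(T+1))$ on entropy-smooth costs after $T$ gradients, provided $M\ge8(T+1)^2+T$ [7, Theorem 5]. Any such method that sends its gradients as dense vectors transmits $\Omega(M\delta/\varepsilon)$ numbers per agent. Corollary 1 saves a factor $\sqrt{\delta/\varepsilon}$, up to logarithms.

## 5. CONCLUSION

For every separable kernel, relatively smooth costs can be minimized with $M\sqrt\kappa$ bits per agent on average, up to logarithmic factors. This holds even where the number of gradient evaluations cannot be accelerated.

The price is many short sequential exchanges and substantial local computation, and our constants are far from practical. We have not proved a matching lower bound in $\kappa$. General non-separable kernels, such as the log-determinant, are not covered.

## A. PROOFS OF LEMMAS 1 AND 2

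**Proof of Lemma 1.** Suppose first that $h$ and $J_k$ are smooth. At any point, $A=\nabla^2J_k$ satisfies $\nu H\preceq A\preceq\delta H$ with $H=\nabla^2h$ diagonal. Let $v=x-x'$, and let $S$ be a diagonal matrix of signs. Since $SHS=H$, we have:

$$(Sv)^{\mathsf T}A(Sv)\le\delta\,v^{\mathsf T}Hv\le\kappa\,v^{\mathsf T}Av$$

The Cauchy–Schwarz inequality for $A$ then gives $(Sv)^{\mathsf T}Av\le\sqrt\kappa\,v^{\mathsf T}Av$. Integrating along the segment from $x'$ to $x$:

$$(Sv)^{\mathsf T}(y-y')\le\sqrt\kappa\,v^{\mathsf T}(y-y')$$

Choosing $S_{mm}$ as the sign of $v_m(y_m-y_m')$ yields (12).

In general, convolve $h$ and $J_k$ with a smooth probability density of small support. Near the segment, this preserves separability of $h$ and convexity of $\delta h-J_k$ and $J_k-\nu h$. A differentiable convex function has a continuous gradient, so (12) passes to the limit. □

**A correlation inequality.** Let $(X,Y)$ be a bounded random pair and $(X',Y')$ an independent copy. We claim that:

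$$\mathbb E|X-X'||Y-Y'|\ge\frac12\,\mathbb E|X-X'|\;\mathbb E|Y-Y'|\tag{17}$$

Write $|X-X'|=\int|\mathbb 1_{X>z}-\mathbb 1_{X'>z}|\,dz$, and likewise for $Y$. It then suffices to treat variables with values in $\{0,1\}$. After complementing if necessary, their means $p,q$ are at most $1/2$. Their covariance $\rho$ is at least $-pq$. Direct expansion gives:

$$\begin{aligned}\mathbb E|X-X'||Y-Y'|&=4p(1-p)q(1-q)+2\rho(1-2p)(1-2q)+4\rho^2\\&\ge2p(1-p)q(1-q)\end{aligned}$$

This is (17). We also use:

$$\mathbb E|X-X'|\ge\mathbb E|X-\mathbb EX|\ge2\min\{\mathbb EX^+,\mathbb EX^-\}\tag{18}$$

Indeed, if $\mathbb EX\ge0$, then $\mathbb E|X-\mathbb EX|=2\mathbb E(X-\mathbb EX)^-\ge2\mathbb EX^-$. The other case is symmetric.

**Proof of Lemma 2.** Restrict the proposals to the compact convex set $|t_n|\le2/a_n$, $s_n\in[0,\gamma]^4$. The left side of (8) is continuous and concave in these parameters. By compactness, it is enough to satisfy (8) on each finite subset of $\mathcal Z_k$. By the minimax theorem, it is then enough to satisfy (8) in expectation under each finitely supported distribution on $\mathcal Z_k$, with proposals that may depend on that distribution.

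Fix such a distribution and take $t_n=\mathbb EX_n$. Then:

$$\mathbb E\Big[X_nY_n+t_n(X_n-Y_n)-\frac{t_n^2}{2}\Big]=\operatorname{Cov}(X_n,Y_n)+\frac{t_n^2}{2}\tag{19}$$

Define $\lambda_n\triangleq\min\{\mathbb EX_n^+,\mathbb EX_n^-\}\cdot\min\{\mathbb EY_n^+,\mathbb EY_n^-\}$. Apply Lemma 1 to two independent samples, followed by (17) and (18):

$$\sum_{n\in\mathcal N_k}a_nb_n\operatorname{Cov}(X_n,Y_n)=\frac12\mathbb E(x-x')^{\mathsf T}(y-y')\ge\sum_{n\in\mathcal N_k}a_nb_n\frac{\lambda_n}{\sqrt\kappa}\tag{20}$$

It remains to choose each $s_n$ so that:

$$\frac{\lambda_n}{\sqrt\kappa}+s_n^{\mathsf T}\Big(\frac18\mathbb 1-\mathbb EF_n\Big)\ge\frac\gamma{16}$$

If some entry of $\mathbb EF_n$ is at most $1/16$, set that entry of $s_n$ to $\gamma$ and the others to zero. Otherwise $\lambda_n>1/256$, and $s_n=0$ works by (4). □

## B. PROOF OF THEOREM 1

After rescaling, $R=G=1$ and $\varepsilon\le1$. We use the following facts [20, Lemmas 5.5 and 5.7]. A log-concave density $f$ on $\mathbb R$ with mean zero and variance one satisfies $f\le1$ and $f(0)\ge1/8$. A variable $Z$ with this density satisfies $\Pr\{|Z|>z\}\le e^{1-z}$ for $z>1$. Two consequences are:

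$$\mathbb EZ^+=\mathbb EZ^-\ge\frac18,\qquad f(z)\le e^{5-|z|}\tag{21}$$

The first holds because $f\le1$ forces $\mathbb E|Z|\ge1/4$. The second is trivial for $|z|\le5$. For $z>5$, log-concavity gives $f\ge\min\{f(0),f(z)\}\ge f(z)/8$ on $[z-1,z]$, so $f(z)\le8e^{2-z}$. Negative $z$ is symmetric.

Throughout this appendix, $X_n$, $Y_n$, $F_n$ and the functions $g_\pi$ are evaluated at the true unknowns (5).

**Step 1: the bilinear terms cancel.** Let $t_n$ be the server's parameters. By optimality of $\bar w$, the vector with entries $\sum_k(d_{(k,m)}+b_{(k,m)}t_{(k,m)})$ is orthogonal to the directions of $\mathcal C$. So is $\sum_k\nabla J_k(w^o)$. The inner product of their difference with $w^o-\bar w$ therefore vanishes:

$$\sum_na_nb_n(X_n-t_n)(Y_n-t_n)=0$$

Hence the server's proposals satisfy $\sum_na_nb_n(g_n-X_nY_n)=\frac12\sum_na_nb_nt_n^2\ge0$. Adding (8) for all agents gives:

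$$\sum_\pi a_{n(\pi)}b_{n(\pi)}\Big(g_\pi-\frac\gamma{32}\Big)\ge0\tag{22}$$

The sum runs over all $2N$ proposals, and $n(\pi)$ denotes the pair of $\pi$.

**Step 2: one update.** Let $V$ be the sum, over the $2N$ unknowns, of minus the logarithm of the current density at the true value. Suppose that the proposal $\pi=(t,s)$ for pair $n$ is selected. Put $\tau=t/(1+|t|)$ and $r=t^2/(1+|t|)\ge\tau^2$.

In standard units, the density for $x_n^o$ is multiplied by $e^{\psi(Z)}$, where:

$$\psi(Z)=\eta\big(\hat tZ-\hat s_1Z^+-\hat s_2Z^-\big),\qquad|\psi(Z)|\le\eta(|\hat t|+\gamma)|Z|\le\frac{|Z|}2$$

We have $e^\psi\le1+\psi+\frac12\psi^2e^{|\psi|}$, and (21) gives $\mathbb EZ^2e^{|Z|/2}\le32e^5$. The normalizing constant therefore obeys:

$$\ln\mathbb Ee^{\psi(Z)}\le-\frac\eta8(\hat s_1+\hat s_2)+16e^5\eta^2(|\hat t|+\gamma)^2\tag{23}$$

The same bound, with $\hat s_3+\hat s_4$, holds for the density of $y_n^o$. Moreover $(|\hat t|+\gamma)^2\le(|\tau|+2\gamma)^2\le8(r+\gamma)$ and $256e^5\eta\le1/128$. The change in $V$ thus satisfies:

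$$\Delta V\le-\eta\Big[\hat t(X_n\pm Y_n)+\hat s^{\mathsf T}\Big(\frac18\mathbb 1-F_n\Big)\Big]+\frac{\eta}{128}(r+\gamma)$$

Considering $|t|\le1$ and $|t|>1$ separately shows that $(t^2/2+\gamma/32)/(1+|t|)\ge(r+\gamma)/64$. Averaging over the unbiased rounding, we obtain:

$$\mathbb E\{\Delta V\mid\pi\}\le-\frac{\eta}{1+|t|}\Big(g_\pi-\frac\gamma{32}\Big)-\frac\eta{128}(r+\gamma)\tag{24}$$

**Step 3: a nonnegative potential.** The quantity $V$ has no lower bound, since some densities might narrow indefinitely. We correct for this. For $0<\alpha\le1/2$, let:

$$\Phi\triangleq\sum_n\Big[\Big(\ln\frac\alpha{a_n}\Big)^++\Big(\ln\frac\alpha{b_n}\Big)^+\Big],\qquad U\triangleq V+\Phi+2N\Big(5+\ln\frac1\alpha\Big)$$

By (21), the contribution of $x_n^o$ to $V$ is at least $\ln a_n-5+|X_n|$, and similarly for $y_n^o$. Therefore:

$$U\ge\sum_n\big(|X_n|+|Y_n|\big)\ge0\tag{25}$$

The initial value is $U_0=2N(5+\ln(2/\alpha))$.

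Jensen's inequality gives $\mathbb Ee^{\psi(Z)}\ge e^{-1}$. An updated density is then at most $e^6$ in the old standard units. A density bounded by $L$ has variance at least $1/(12L^2)$, so one update divides a standard deviation by at most $e^8$. It follows that $\Delta\Phi\le16$ always. It also follows that $\Delta\Phi\le0$ unless $\min\{a_n,b_n\}<e^8\alpha$, in which case $a_nb_n<e^8\alpha$.

Call $\pi$ *exceptional* if $a_nb_n<e^8\alpha$ and $r<2048/\eta$. Then $\Delta\Phi-\eta r/128$ is at most $16$ for exceptional proposals and at most zero for all others. Since $1+|t|\le r+2$, an exceptional proposal has weight at most $C_1\alpha$, where $C_1\triangleq e^8(2+2048/\eta)$.

**Step 4: drift.** Let $W=\sum_pW_p$. Proposal $\pi$ is selected with probability $\omega_\pi/W$. These probabilities sum to at least $1/2$, and $W>\xi$ while the algorithm runs. We average (24) over $\pi$. By (9) and (22), the first term contributes at most zero. Conditionally on the past, this leaves:

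$$\mathbb E\Delta U\le-\frac{\eta\gamma}{256}+\frac{32NC_1\alpha}{\xi}=-\frac{\eta\gamma}{512}\qquad\text{for }\alpha\triangleq\frac{\eta\gamma\xi}{2^{14}NC_1}\tag{26}$$

Set $I\triangleq\lceil10240\,U_0/(\eta\gamma)\rceil$, and let $i_*\le I$ be the number of steps made. Optional stopping gives:

$$\mathbb EU_{i_*}+\frac{\eta\gamma}{512}\,\mathbb Ei_*\le U_0$$

By Markov's inequality, each of the events $i_*=I$ and $U_{i_*}>20U_0$ has probability at most $1/20$. With probability at least $9/10$, the final state therefore satisfies:

$$\sum_na_nb_n\le\xi,\qquad\sum_n\big(|X_n|+|Y_n|\big)\le20U_0\tag{27}$$

**Step 5: accuracy.** Assume (27). For $n=(k,m)$, write $\theta_n=(\hat w_{k,m}-c_n)/a_n$. By optimality in (11), $\nabla J_k(\hat w_k)$ differs from $(d_n-b_n\theta_n)_{n\in\mathcal N_k}$ by a vector orthogonal to the directions of $\mathcal C$. Hence:

$$\begin{aligned}\nu D_h(\hat w_k,w^o)&\le(w^o-\hat w_k)^{\mathsf T}\big(\nabla J_k(w^o)-\nabla J_k(\hat w_k)\big)\\&=\sum_{n\in\mathcal N_k}a_nb_n(X_n-\theta_n)(Y_n+\theta_n)\\&\le\frac14\sum_{n\in\mathcal N_k}a_nb_n(X_n+Y_n)^2\le100\,\xi U_0^2\end{aligned}\tag{28}$$

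Since $\nabla J(w^o)^{\mathsf T}(\hat w_k-w^o)=0$, relative smoothness gives $J(\hat w_k)-J(w^o)\le100\kappa\xi U_0^2$.

We have $U_0=O(N\log(N\kappa/\xi))$. The choice $\xi=(\varepsilon/(C_2N\kappa))^4$, with a sufficiently large absolute constant $C_2$, makes the error at most $\varepsilon$. It also gives (13).

**Step 6: bits.** A step transmits a request, an index $m$, one of $2/\gamma+1$ values of $\hat t$, four bits for $\hat s$, and one exponent. Only the exponent needs a bound.

After $i$ steps, all standard deviations lie in $[e^{-8i}/\sqrt3,1]$. Thus $|X_n|$ and $|Y_n|$ are at most $4e^{8i}$. Evaluating (8) at the true unknowns, and using $t(X-Y)\le t^2/4+(X-Y)^2$, gives:

$$\frac14\sum_{n\in\mathcal N_k}a_nb_nt_n^2\le\sum_{n\in\mathcal N_k}a_nb_n\big(|X_nY_n|+(X_n-Y_n)^2+1\big)$$

Consequently $|\log_2W_k|=O(1+i+\log M)$, and each step costs $O(\log I)$ bits. The initial reports and final announcements add $O(K\log I)$ bits. □

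## C. PROOF OF THEOREM 2

Optimality of $u$ gives $\partial_mJ_k(u)=d_n-b_nt_n$. Fix $(x,y)\in\mathcal Z_k$. For any $v$ with $u+v\in\mathcal W$:

$$0\le D_{J_k}(u+v,x)=D_{J_k}(u,x)-v^{\mathsf T}\big(y-\nabla J_k(u)\big)+D_{J_k}(u+v,u)$$

Also $(x-u)^{\mathsf T}(y-\nabla J_k(u))=D_{J_k}(x,u)+D_{J_k}(u,x)$. Combining these relations with (2):

$$\sum_{n\in\mathcal N_k}a_nb_n(X_n-t_n)(Y_n+t_n)\ge\sum_{n\in\mathcal N_k}E_n\tag{29}$$

where:

$$E_n\triangleq\nu D_{\phi_m}(x_m,u_m)+v_mb_n(Y_n+t_n)-\delta D_{\phi_m}(u_m+v_m,u_m)$$

We now fix a coordinate and drop its indices. We have $XY+t(X-Y)-t^2/2=(X-t)(Y+t)+t^2/2$. Therefore (8) follows from (29) if $v$ can be chosen, possibly depending on $(x,y)$, so that:

$$\frac{E}{ab}+\frac{t^2}2+s^{\mathsf T}\Big(\frac18\mathbb 1-F\Big)\ge\frac\gamma{16}\tag{30}$$

The choice $v=0$ always gives $E\ge0$.

*Case (i).* Take $v=0$. Then $t^2/2\ge1/2048\ge\gamma/16$. In the remaining cases $|t|<1/32$.

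*Case (ii).* Take $v=0$. It suffices to show $E\ge\gamma ab(X^+-1/16)$, which is clear for $X\le1/16$. If $X>1/16$, then $x-u=a(X-t)>a/32$. Thus $u+a/32\in\mathcal I$, and the slope condition in (ii) holds. Since $\phi'$ is increasing:

$$E=\nu D_\phi(x,u)\ge\gamma b\Big(x-u-\frac a{32}\Big)\ge\gamma ab\Big(X-\frac1{16}\Big)$$

*Case (iii).* This is the mirror image of case (ii).

*Case (iv).* It suffices to show $E\ge\gamma ab(Y^+-1/16)$. For $Y\le0$, take $v=0$.

Suppose $Y>0$. Both points $u\pm a/32$ lie in $\mathcal I$, and both slope conditions fail. By the mean value theorem, each of $[u-a/32,u-a/64]$ and $[u+a/64,u+a/32]$ contains a point where $\phi''\le64\gamma b/(\nu a)$. By quasi-convexity, the same bound holds on $[u-a/64,u+a/64]$.

Take $v=\gamma a\le a/128$. Then $\delta D_\phi(u+v,u)\le32\kappa\gamma^3ab\le\gamma ab/512$, and so:

$$E\ge\gamma ab\Big(Y+t-\frac1{512}\Big)\ge\gamma ab\Big(Y-\frac1{16}\Big)$$

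This proves (30) in every case. □

## D. REFERENCES

[1] S. Jegnell and S. Vlaski, "Distributed relatively smooth optimization," in *Proc. IEEE ICASSP*, 2023.

[2] H. H. Bauschke, J. Bolte, and M. Teboulle, "A descent lemma beyond Lipschitz gradient continuity: First-order methods revisited and applications," *Mathematics of Operations Research*, vol. 42, no. 2, pp. 330–348, 2017.

[3] H. Lu, R. M. Freund, and Y. Nesterov, "Relatively smooth convex optimization by first-order methods, and applications," *SIAM Journal on Optimization*, vol. 28, no. 1, pp. 333–354, 2018.

[4] Y. Nesterov, *Introductory Lectures on Convex Optimization*, Kluwer, 2004.

[5] F. Hanzely, P. Richtárik, and L. Xiao, "Accelerated Bregman proximal gradient methods for relatively smooth convex optimization," *Computational Optimization and Applications*, vol. 79, 2021.

[6] R.-A. Dragomir, A. B. Taylor, A. d'Aspremont, and J. Bolte, "Optimal complexity and certification of Bregman first-order methods," *Mathematical Programming*, vol. 194, 2022.

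[7] J. M. Aguirre and D. M. Ostrovskii, "Entropy-smooth convex optimization cannot be accelerated," arXiv:2607.27476, 2026.

[8] R.-A. Dragomir, M. Even, and H. Hendrikx, "Fast stochastic Bregman gradient methods: Sharp analysis and variance reduction," in *Proc. ICML*, 2021.

[9] J. Qiu, Z. Zeng, L. Mei, and J. Zhang, "A new kernel regularity condition for distributed mirror descent: Broader coverage and simpler analysis," arXiv:2603.12838, 2026.

[10] J. N. Tsitsiklis and Z.-Q. Luo, "Communication complexity of convex optimization," *Journal of Complexity*, vol. 3, no. 3, pp. 231–243, 1987.

[11] D. Alistarh and J. H. Korhonen, "Towards tight communication lower bounds for distributed optimisation," arXiv:2010.08222, 2020.

[12] Z. Li, D. Kovalev, X. Qian, and P. Richtárik, "Acceleration for compressed gradient descent in distributed and federated optimization," in *Proc. ICML*, 2020.

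[13] Y. He, X. Huang, Y. Chen, W. Yin, and K. Yuan, "Lower bounds and accelerated algorithms in distributed stochastic optimization with communication compression," arXiv:2305.07612, 2023.

[14] S. Dong, H. Jiang, Y. T. Lee, S. Padmanabhan, and G. Ye, "Decomposable non-smooth convex optimization with nearly-linear gradient oracle complexity," in *Advances in Neural Information Processing Systems*, 2022.

[15] M. Ghadiri, Y. T. Lee, S. Padmanabhan, W. Swartworth, D. Woodruff, and G. Ye, "Improving the bit complexity of communication for distributed convex optimization," arXiv:2403.19146, 2024.

[16] J. Eckstein and B. F. Svaiter, "General projective splitting methods for sums of maximal monotone operators," *SIAM Journal on Control and Optimization*, vol. 48, no. 2, pp. 787–811, 2009.

[17] M. Horstein, "Sequential transmission using noiseless feedback," *IEEE Transactions on Information Theory*, vol. 9, no. 3, pp. 136–143, 1963.

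[18] F. L. Bauer, "Optimally scaled matrices," *Numerische Mathematik*, vol. 5, pp. 73–87, 1963.

[19] S. Aaronson, "The complexity of agreement," in *Proc. ACM STOC*, 2005.

[20] L. Lovász and S. Vempala, "The geometry of logconcave functions and sampling algorithms," *Random Structures & Algorithms*, vol. 30, no. 3, pp. 307–358, 2007.
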